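# A Square-Root Limit on Computing Optimal Quantum Privacy Mechanisms for Linear Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou and Ying's quantum differential privacy hides input changes of trace distance at most $d$, up to a factor $e^\varepsilon$. We ask how well a mechanism can be tailored to a given list of linear queries on classical records. The mechanism may output a quantum state of any finite dimension, from which a user later extracts the answer to one query. Put $\kappa=1+(e^\varepsilon-1)/d$ and assume $\kappa\ge 2^{12}$. A semidefinite program determines the best attainable signal strength within a factor $2\sqrt\kappa$. We prove that no algorithm, whatever its running time, determines it within a factor $\frac14\sqrt\kappa\,2^{-\sqrt{\log_2(4\kappa)}}$. For every fixed $\varepsilon>0$, the best computable approximation ratio is therefore $d^{-1/2+o(1)}$ as $d\to0$. Moreover, the least $\varepsilon$ that permits a prescribed signal strength cannot be approximated within any constant factor. The proof starts from MIP\*=RE and obtains the sharp exponent by a noncommutative moment argument.**

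## I. Introduction

A privacy mechanism is useful only if the answers that its users want survive the noise. Zhou and Ying [1] defined differential privacy for quantum operations, calculated the privacy parameters of three noise mechanisms, and ranked them by how much they disturb the output. Depolarizing noise came first. It has since been proved optimal when the aim is to preserve the whole state [2], [3].

Often the aim is narrower. A curator knows a list of queries and releases a state, and the user decides afterwards which query to evaluate. The curator can then encode the data to suit the list before adding noise. If the output is classical, the best mechanism is given by a finite linear program (compare [4]). We show that if the output is quantum, no algorithm finds it, and we determine how close an algorithm can come. The answer is governed by the adjacency radius $d$, which [1] treats as inessential.

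**Contributions of the paper:** We consider pure $\varepsilon$-differential privacy, linear queries on classical records, and finite-dimensional outputs. Accuracy is measured by the *visibility*, the factor by which the mechanism shrinks the expected answers. Let $\kappa=1+(e^\varepsilon-1)/d$.

1. For every $\kappa\ge2^{12}$, no algorithm approximates the optimal visibility within the factor
$$R(\kappa)=\tfrac14\sqrt\kappa\;2^{-\sqrt{\log_2(4\kappa)}}=\kappa^{1/2-o(1)}$$
(Theorem 3). The exponent is sharp, because a factorization norm gives the factor $2\sqrt\kappa$ in polynomial time (Theorem 1).
2. For fixed $d$ and a fixed target visibility, the least sufficient $\varepsilon$ cannot be approximated within any constant factor (Corollary 1).
3. For large rational $\kappa$, the output dimension needed to come within $R(\kappa)/2$ of the optimum has no computable bound (Corollary 2).
4. For large $\kappa$, the number of released copies needed for constant accuracy cannot be approximated within a factor $\Omega(R(\kappa))$, even if arbitrary joint measurements are allowed (Corollary 3).

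**Organisation of the paper:** Section II gives the definitions. Section III presents the factorization mechanism and an example that motivates our construction. Section IV states a gap theorem and derives the results above from it. Section V proves the gap theorem. Section VI discusses earlier work and open questions.

## II. Basic Definitions

### A. Quantum Differential Privacy

All Hilbert spaces are finite-dimensional. We write $\tau$ for trace distance, $\|\cdot\|_p$ for Schatten norms, and $\operatorname{ntr}$ for the trace divided by the dimension. A *contraction* is a matrix of operator norm at most 1.

**Definition 1** ([1])**.** *Let $d\in(0,1]$ and $\varepsilon>0$. A quantum operation $\mathcal M$ is $\varepsilon$-differentially private if $\mathrm{Tr}[M\mathcal M(\rho)]\le e^\varepsilon\,\mathrm{Tr}[M\mathcal M(\sigma)]$ whenever $0\le M\le I$ and $\tau(\rho,\sigma)\le d$.*

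The following lemma is essentially the condition-number formula of [5]. It identifies Definition 1 with quantum local differential privacy [6] at parameter $\ln\kappa$.

**Lemma 1.** *Let $\kappa=1+(e^\varepsilon-1)/d$. Then $\mathcal M$ is $\varepsilon$-differentially private if and only if $\mathcal M(\rho)\le\kappa\mathcal M(\sigma)$ for all states $\rho,\sigma$.*

*Proof.* For necessity, apply Definition 1 to $(1-d)\sigma+d\rho$ and $\sigma$. For sufficiency, note that the extreme eigenvalues of $E=\mathcal M^\dagger(M)$ satisfy $\lambda_{\max}\le\kappa\lambda_{\min}$. If $\tau(\rho,\sigma)\le d$, then
$$\mathrm{Tr}[E(\rho-\sigma)]\le d(\lambda_{\max}-\lambda_{\min})\le d(\kappa-1)\mathrm{Tr}[E\sigma].\qquad\square$$

We call such an operation *$\kappa$-private*.

### B. Workloads and Visibility

As in the averaging example of [1], a database with records $x_1,\dots,x_n\in\{1,\dots,D\}$ is represented by $\rho=\frac1n\sum_i|x_i\rangle\langle x_i|$. Changing one record moves $\rho$ by at most $d=1/n$. The mechanism acts on one copy of $\rho$.

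**Definition 2.** *A workload is a nonzero matrix $W\in[-1,1]^{m\times D}$. Its $j$th query is the observable $O_j=\sum_xW_{jx}|x\rangle\langle x|$. An operation $\mathcal M$ answers $W$ with visibility $t$ if there are Hermitian contractions $Y_1,\dots,Y_m$, called decoders, such that*
$$\mathrm{Tr}[Y_j\mathcal M(\rho)]=t\,\mathrm{Tr}[O_j\rho]\quad\text{for all }j\text{ and }\rho.$$
*The supremum of $t$ over $\kappa$-private operations is denoted $v_\kappa(W)$.*

A user who wants query $j$ measures $\{(I\pm Y_j)/2\}$ and obtains a sign with mean $t\,\mathrm{Tr}[O_j\rho]$. For example, on traceless queries the depolarizing mechanism of [1, Theorem 3] has visibility
$$1-p=\frac{\kappa-1}{\kappa-1+D}.\tag{1}$$

Let $\mathcal Q_\kappa$ be the set of matrices $X_{jx}=\mathrm{Tr}[Y_j\rho_x]$, where the $Y_j$ are Hermitian contractions and the states satisfy $\rho_x\le\kappa\rho_{x'}$ for all $x,x'$. Visibility $t$ is attainable exactly when $tW\in\mathcal Q_\kappa$. In one direction take $\rho_x=\mathcal M(|x\rangle\langle x|)$, and in the other measure $x$ and prepare $\rho_x$.

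The set $\mathcal Q_\kappa$ contains $0$, and direct sums show that it is convex. The states $\rho_x$ have a common support, so we may assume that they are invertible.

An algorithm *approximates $v_\kappa$ within a factor $R$* if, for every rational workload $W$, it halts with a rational $\tilde v$ such that $\tilde v\le v_\kappa(W)\le R\tilde v$. The number $\kappa$ is fixed, and the algorithm may depend on it.

### C. Tests

We also need a measure of accuracy that does not require exactly proportional answers.

**Definition 3.** *A test is a rational probability distribution on a finite set of triples $(j,x,c)$, where $j$ is a query index, $x$ is a record and $c\in\{\pm1\}$. The score of a matrix $X$ is $\mathbb E[cX_{jx}]$. The value $\mathrm{val}_\kappa$ of the test is the supremum of the score over $\mathcal Q_\kappa$.*

A user who receives $j$ and $\rho_x$ and applies the decoder $Y_j$ guesses $c$ with probability $(1+\text{score})/2$.

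## III. The Factorization Mechanism

### A. A Computable Approximation

The factorization norm $\gamma_2(W)$ is the least $\gamma$ such that $W_{jx}=\gamma\langle a_j,b_x\rangle$ for real vectors $a_j,b_x$ of length at most 1. It is the value of a semidefinite program. The next theorem adapts standard arguments [7]–[9].

**Theorem 1.** *For every workload $W$ and every $\kappa>1$,*
$$\frac{\kappa-1}{\kappa+1}\cdot\frac1{\gamma_2(W)}\le v_\kappa(W)\le\frac{\sqrt\kappa}{\gamma_2(W)},$$
*and some mechanism has the visibility on the left. For $\kappa\ge4$, one can therefore approximate $v_\kappa$ within a factor $2\sqrt\kappa$ in polynomial time.*

*Proof.* Take traceless, pairwise anticommuting Hermitian unitaries $\Gamma_i$ of some dimension $N$, and put $\Gamma(a)=\sum_ia_i\Gamma_i$. Then $\|\Gamma(a)\|=\|a\|$ and $\operatorname{ntr}[\Gamma(a)\Gamma(b)]=\langle a,b\rangle$. Given an optimal factorization, set
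$$s=\frac{\kappa-1}{\kappa+1},\qquad \rho_x=\frac{I+s\Gamma(b_x)}N,\qquad Y_j=\Gamma(a_j).$$
Every $\rho_x$ has its spectrum in $[(1-s)/N,(1+s)/N]$, so $\rho_x\le\kappa\rho_{x'}$. The visibility is $s/\gamma_2(W)$.

Conversely, let $tW_{jx}=\mathrm{Tr}[Y_j\rho_x]$ be in $\mathcal Q_\kappa$, and put $\sigma=\rho_1$. Then $tW_{jx}$ is the Hilbert–Schmidt inner product of $Y_j\sigma^{1/2}$ and $\rho_x\sigma^{-1/2}$. Their squared lengths are $\mathrm{Tr}[\sigma Y_j^2]\le1$ and $\mathrm{Tr}[\rho_x\sigma^{-1}\rho_x]\le\kappa$, since $\sigma^{-1}\le\kappa\rho_x^{-1}$. Hence $t\gamma_2(W)\le\sqrt\kappa$. □

### B. An Illustrative Example

Let $K=2^k$ and $\kappa=K+1$. We compare two workloads with $K$ queries, both having $\gamma_2=\sqrt K$.

The first is the $K\times K$ Walsh–Hadamard matrix. Its $K$ answers are parities of a $k$-bit record, and depolarizing noise gives visibility $1/2$ by (1). (For the constant query, use the decoder $I/2$.)

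The second has all $2^K$ sign vectors as its columns. For a uniformly random record, the answers are independent bits. At visibility $t$, the output carries at least $t^2/2$ nats about each of them, while its Holevo information is at most $\ln\kappa$. Nayak's argument [10] gives $t\le\sqrt{2\ln\kappa/K}$.

The factorization norm thus misses the linear relations that make the first workload easy. Our construction produces queries whose relations can be exploited precisely when a given Turing machine halts.

## IV. Uncomputability Theorems

### A. A Gap Theorem for Tests

**Theorem 2.** *Fix integers $k,h\ge1$, a number $\kappa'>1$ and a rational $\eta\in(0,1)$. There is an algorithm that converts any Turing machine into a test with the following properties.*

1. *If the machine halts, then for every $\kappa>1$ some $\kappa$-private mechanism has score at least*
$$(1-\eta)\frac{\kappa-1}{\kappa-1+2^k}.$$
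*This mechanism is an encoding followed by depolarizing noise.*
2. *If the machine does not halt, then*
$$\mathrm{val}_{\kappa'}\le(4\kappa')^{1/(2h)}\,2^{(h-k)/2}+\eta.$$
3. *The sign $c$ is uniform conditional on $j$, except for one query $j$ of probability $2^{-k}$.*

The proof occupies Section V.

### B. The Optimal Visibility

A test constrains only some entries of a matrix, whereas a workload specifies all of them. Since running time does not matter, we can try every completion.

**Lemma 2.** *Fix $\kappa\ge3$ and rationals $0<\eta<a$. From a test one can compute a finite list of rational workloads such that:*

1. *every $W$ in the list has score at least $a-\eta$, and hence $v_{\kappa'}(W)\le\mathrm{val}_{\kappa'}/(a-\eta)$ for all $\kappa'$;*
2. *if some $X\in\mathcal Q_\kappa$ has score at least $a$, then $W/(1+\eta)\in\mathcal Q_\kappa$ for some $W$ in the list.*

*Proof.* Let $D$ be the number of records and $N_0=\lceil2D/\eta\rceil$. List all matrices with entries in $[-1,1]\cap N_0^{-1}\mathbb Z$ and score at least $a-\eta$. The first claim follows because the score is linear.

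For the second, round $X$ entrywise to a grid matrix $W$. Entries change by at most $1/N_0$, so $W$ is in the list and $\gamma_2(W-X)\le\sqrt D/N_0\le\eta/2$. By Theorem 1, $(W-X)/\eta\in\mathcal Q_\kappa$. Convexity gives
$$\frac W{1+\eta}=\frac1{1+\eta}X+\frac\eta{1+\eta}\cdot\frac{W-X}\eta\in\mathcal Q_\kappa.\qquad\square$$

**Theorem 3.** *Let $\kappa\ge2^{12}$. No algorithm approximates $v_\kappa$ within the factor $R=R(\kappa)=\frac14\sqrt\kappa\,2^{-\sqrt{\log_2(4\kappa)}}$.*

*Proof.* Put $L=\log_2(4\kappa)$, $h=\lceil\sqrt L\rceil\ge4$ and $k=\lfloor\log_2(\kappa-1)\rfloor\ge11$. We have
$$\frac L{2h}+\frac h2=\sqrt L+\frac{(h-\sqrt L)^2}{2h}\le\sqrt L+\frac18,$$
and so
$$\beta:=(4\kappa)^{1/(2h)}2^{(h-k)/2}\le2^{\sqrt L+1/8}\sqrt{\frac2{\kappa-1}}<\frac{0.39}R.$$
Let $a=(1-\eta)/2$, where the rational $\eta\le1/30$ is so small that $(\beta+\eta)/(a-\eta)\le0.8/R$. Apply Theorem 2 with $\kappa'=\kappa$, and then Lemma 2.

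If the machine halts, score $a$ is attainable because $2^k\le\kappa-1$. Some listed workload then has $v_\kappa\ge1/(1+\eta)>0.9$. If it does not halt, every listed workload has $v_\kappa\le0.8/R$.

An $R$-approximation would return a number above $0.9/R$ for some listed workload in the first case, and only numbers at most $0.8/R$ in the second. This would decide the halting problem. □

### C. Consequences

Fix $t\in(0,1)$ and let $\kappa^*(W)=\inf\{\kappa:v_\kappa(W)\ge t\}$.

**Corollary 1.** *For every sufficiently large even $k$, no algorithm distinguishes workloads with $\kappa^*\le2^k+1$ from workloads with $\kappa^*\ge2^{k^2/5}$. Consequently:*

1. *for fixed $d$, the least $\varepsilon$ allowing visibility $t$ cannot be approximated within any constant factor;*
2. *for fixed $\varepsilon$, the least number $n=1/d$ of participants allowing visibility $t$ cannot be approximated within any fixed power of that number.*

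*Proof.* Use Theorem 2 and Lemma 2 with $\kappa=2^k+1$, $\kappa'=2^{k^2/5}$, $h=k/2$ and $a=(1-\eta)/2$. The non-halting value is at most $2^{2/k-k/20}+\eta$. For small $\eta$ and large $k$, either some listed workload has $v_\kappa\ge t$ or all have $v_{\kappa'}<t$, according to whether the machine halts. Both consequences follow from $e^\varepsilon-1=d(\kappa-1)$ by taking $k$ large. □

**Corollary 2.** *Let $\kappa\ge2^{12}$ be rational, and let $f$ be a computable function from rational workloads to positive integers. There is a workload $W$ for which visibility $2v_\kappa(W)/R(\kappa)$ is reached by no $\kappa$-private mechanism of output dimension at most $f(W)$, and by no $\kappa$-private mechanism with classical output.*

*Proof.* A classical output can be replaced by a sampled vector of all $m$ answers, so we may enlarge $f$ to satisfy $f\ge2^m$ and consider only the dimension bound. Attainability of a rational visibility in dimension $f(W)$ is a first-order statement over the reals, and so is decidable by Tarski's theorem. If the corollary failed, computing the best such visibility within a factor 2 would contradict Theorem 3. □

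Let $N_\kappa(W)$ be the least $N$ for which some $\kappa$-private $\mathcal M$ has the following property. For every $j$, some measurement on $\mathcal M(\rho)^{\otimes N}$ estimates $\mathrm{Tr}[O_j\rho]$ within $1/20$ with probability at least $2/3$, for all $\rho$.

**Corollary 3.** *For all sufficiently large $\kappa$, no algorithm distinguishes $N_\kappa(W)\le4800$ from $N_\kappa(W)\ge R(\kappa)/4$.*

*Proof.* Use the list from the proof of Theorem 3. In the halting case some workload is answered with visibility at least $1/2$, and 4800 copies suffice by Chebyshev's inequality.

In the other case, let $W$ be listed and let $\mathcal M$ succeed with $N$ copies. For each non-exceptional $j$, let $\rho_j^\pm$ be the diagonal state describing $x$ conditional on $j$ and $c=\pm1$. The score of $W$ is at least $0.45$. Hence, with probability at least $0.45-0.05-2^{-k}>1/3$ over $j$,
$$\mathrm{Tr}[O_j(\rho_j^+-\rho_j^-)]>1/10.$$
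For these $j$ the estimator distinguishes the two states, so $\tau(\mathcal M(\rho_j^+),\mathcal M(\rho_j^-))\ge1/(3N)$. Use the Helstrom decoder for these queries and the zero decoder for the rest. This gives $1/(9N)\le\mathrm{val}_\kappa\le0.4/R(\kappa)$. □

## V. Technical Proofs

We now prove Theorem 2. Subsections A and B produce undecidable systems of parity constraints. Subsection C combines them into a test, and the remaining subsections analyse it.

### A. Projection Games

In a *projection game*, a referee samples questions $(u,v)$ for two players. They win if their answers $a\in\Sigma_u$ and $b\in\Sigma_v$ satisfy $a=\pi_{uv}(b)$. The *entangled value* of a game is the supremum of the winning probability over finite-dimensional quantum strategies. We use two published results.

**Fact 1** (MIP\*=RE [11])**.** *There is a computable map from Turing machines to two-player games with rational question distributions such that:*

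1. *if the machine halts, there are projective measurements $\{E^y_a\}$, $\{F^z_b\}$ on one finite-dimensional space which, for every question pair $(y,z)$ that is asked, commute and satisfy $E^y_aF^z_b=0$ for all rejected $(a,b)$;*
2. *otherwise the entangled value is at most $1/2$.*

The first item is the perfect "projective, consistent and commuting" strategy of [11], restricted to the support of one player's reduced state.

**Fact 2** ([12])**.** *If a projection game has entangled value at most $1-\gamma$, its $r$-fold parallel repetition has entangled value at most $e^{-c_\gamma r}$, where $c_\gamma>0$ depends only on $\gamma>0$.*

The next lemma combines them by the standard oracularization argument.

**Lemma 3.** *For every $\xi_0>0$, there is a computable map from Turing machines to projection games such that:*

1. *if the machine halts, there are projective measurements $\{P^u_a\}$, $\{Q^v_b\}$ on one finite-dimensional space with $P^u_a=\sum_{b\in\pi_{uv}^{-1}(a)}Q^v_b$ for every pair $(u,v)$ that is asked;*
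2. *otherwise the entangled value is at most $\xi_0$.*

*Proof.* Start from the game of Fact 1. Let $v=(y,z)$, and let $\Sigma_v$ consist of its accepted answer pairs. Let $u$ be $y$ or $z$ with equal probability, tagged with its role, and let $\pi_{uv}$ select the corresponding answer. (If some $\Sigma_v$ is empty, the machine does not halt, and we use a fixed projection game of value $1/2$ instead.) In the halting case, $Q^v_{(a,b)}=E^y_aF^z_b$ gives the first property.

Suppose that a projective strategy with state $\psi$ loses the new game with probability $\gamma$. Write $G^{yz}_a$ for the $v$-player's measurement of the first answer, and $P^y_a,P^z_b$ for the $u$-player's measurements. Put
$$\Psi^{yz}=\sum_a|a\rangle\otimes(G^{yz}_a\otimes I)\psi,\qquad \Psi^y=\sum_a|a\rangle\otimes(I\otimes P^y_a)\psi.$$
Then $\mathbb E\|\Psi^{yz}-\Psi^y\|^2\le4\gamma$. If $z'$ is sampled afresh conditional on $y$, it follows that $\mathbb E\|\Psi^{yz}-\Psi^{yz'}\|^2\le16\gamma$. The projector
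$$\Delta^{yz}=\sum_{(a,b)\text{ rejected}}|a\rangle\langle a|\otimes I\otimes P^z_b$$
satisfies $\mathbb E\|\Delta^{yz}\Psi^{yz}\|^2\le2\gamma$.

In the original game, let the first player sample $z'$ and measure $G^{yz'}$, and let the second measure $P^z$. They lose with probability
$$\mathbb E\|\Delta^{yz}\Psi^{yz'}\|^2\le(4+\sqrt2)^2\gamma\le30\gamma.$$
Thus $\gamma\ge1/60$ in the non-halting case. Now apply Fact 2. Tensor powers preserve the first property. □

### B. Parity Constraints

A *set of literals* is a finite set $\mathcal L$ with an involution $\ell\mapsto-\ell$ that has no fixed point. A matrix-valued function $A$ on $\mathcal L$ is *odd* if $A(-\ell)=-A(\ell)$. The next lemma is Håstad's test [13] with matrix-valued tables. Taller and Vidick [14] analysed that test for entangled provers, and we prove the trace form that we need.

**Lemma 4.** *Fix rationals $\theta,\xi\in(0,1)$. From a Turing machine one can compute a set of literals $\mathcal L$ and a rational distribution $\mu$ on triples $(\ell_{10},\ell_{01},\ell_{11})\in\mathcal L^3$, with each marginal invariant under negation, such that the following hold.*

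1. *If the machine halts, there is an odd function $H$ on $\mathcal L$, with Hermitian unitary values, such that $H(\ell_{10})$ and $H(\ell_{01})$ commute on the support of $\mu$ and*
$$\mathbb E\operatorname{ntr}[H(\ell_{10})H(\ell_{01})H(\ell_{11})]=\theta.$$
2. *Otherwise, in every dimension, all contraction-valued functions $A,B,C$ on $\mathcal L$ with $A$ Hermitian and odd satisfy*
$$\big|\mathbb E\operatorname{ntr}[B(\ell_{10})A(\ell_{11})C(\ell_{01})]\big|\le\xi.$$

*Proof.* Take the game of Lemma 3 with $\xi_0=\xi^2(1-\theta^2)$. The literals are the pairs $(u,f)$ and $(v,g)$ with $f:\Sigma_u\to\{\pm1\}$ and $g:\Sigma_v\to\{\pm1\}$. Negation changes the sign of the function.

Sample $(u,v)$ from the game and write $\pi=\pi_{uv}$. Sample $f$ and $g$ uniformly, and sample $\nu:\Sigma_v\to\{\pm1\}$ with independent entries of mean $\theta$. Set
$$\ell_{11}=(u,f),\qquad\ell_{10}=(v,g),\qquad\ell_{01}=\big(v,\;g\cdot(f\circ\pi)\cdot\nu\big).$$
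Each marginal is invariant under negation.

In the halting case, let $H(u,f)=\sum_af(a)P^u_a$ and $H(v,g)=\sum_bg(b)Q^v_b$. The three matrices commute and their product is $\sum_b\nu(b)Q^v_b$, which has mean $\theta I$.

In the other case, expand $A(u,f)=\sum_{J\subseteq\Sigma_u}\hat A^u_J\prod_{a\in J}f(a)$, and expand $B(v,\cdot)$ and $C(v,\cdot)$ in the same way. Let $\pi_2(S)$ be the set of labels with an odd number of preimages in $S$. The expectation to be bounded equals
$$z=\mathbb E_{u,v}\sum_{S\subseteq\Sigma_v}\theta^{|S|}\operatorname{ntr}\big[\hat B^v_S\hat A^u_{\pi_2(S)}\hat C^v_S\big].$$
By Parseval's identity, each of $\sum_J(\hat A^u_J)^2$, $\sum_S\hat B^v_S\hat B^{v\dagger}_S$ and $\sum_S\hat C^v_S\hat C^{v\dagger}_S$ is at most $I$. The Cauchy–Schwarz inequality gives
$$|z|^2\le\mathbb E_{u,v}\sum_S\theta^{2|S|}\operatorname{ntr}\big[(\hat A^u_{\pi_2(S)})^2\,\hat C^v_S\hat C^{v\dagger}_S\big].\tag{2}$$
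Oddness gives $\hat A^u_\emptyset=0$, so only sets with $\pi_2(S)\ne\emptyset$ contribute.

Let the players share a maximally entangled state and measure $\{(\hat A^u_J)^2\}_J$ and $\{(\hat C^v_S\hat C^{v\dagger}_S)^{\top}\}_S$, each completed by a failure outcome. Each answers with a uniform element of the set obtained, or arbitrarily if there is none. When $J=\pi_2(S)\ne\emptyset$, they win with probability at least $1/|S|\ge(1-\theta^2)\theta^{2|S|}$. By (2), $(1-\theta^2)|z|^2\le\xi_0$. □

### C. Construction of the Test

Given the parameters of Theorem 2, put
$$q=2h,\qquad\theta=1-\eta4^{-k},\qquad T=100\kappa'/\eta^2,$$
and choose a rational $\xi>0$ with $(\kappa'e^T\xi)^{1/q}\le\eta/2$. Apply Lemma 4. Choose a representative $[\ell]$ of each pair $\{\ell,-\ell\}$, and write $\ell=\mathrm{sgn}(\ell)[\ell]$.

Let $G=\mathbb F_2^k$. For $e=(s,s')\in G^2$ and $\chi\in G$, put
$$e(\chi)=(\chi\cdot s,\ \chi\cdot s')\in\{00,10,01,11\}.$$

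A *record* $x$ consists of a triple $(\ell^e_{10},\ell^e_{01},\ell^e_{11})$ from the support of $\mu$ for each $e\in G^2$. We say that $\chi$ *sees* the literal $\ell^e_{e(\chi)}$ in coordinate $e$, and sees nothing there if $e(\chi)=00$.

A *query index* consists of an element $\chi\in G$ and one representative literal for each $e$ with $e(\chi)\ne00$. For a record $x$, define
$$j_\chi(x)=\Big(\chi,\ \big([\ell^e_{e(\chi)}]\big)_{e:\,e(\chi)\ne00}\Big),\qquad c_\chi(x)=\prod_{e:\,e(\chi)\ne00}\mathrm{sgn}\big(\ell^e_{e(\chi)}\big).$$

The test samples the triples of $x$ independently from $\mu$, samples $\chi$ uniformly, and outputs $(j_\chi(x),x,c_\chi(x))$.

Every $\chi\ne0$ sees at least one literal. The literals it sees are independent, and their distributions are invariant under negation. This proves part 3 of Theorem 2.

For any decoders, write $Y_\chi(x)=c_\chi(x)Y_{j_\chi(x)}$. This Hermitian contraction depends only on the literals that $\chi$ sees, and is odd in each of them. The score is
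$$\mathbb E_x\mathrm{Tr}[\rho_x\bar Y(x)],\qquad\text{where }\ \bar Y(x)=\mathbb E_\chi Y_\chi(x).\tag{3}$$

### D. The Halting Case

Let $H$ be as in Lemma 4, and let $Z^\chi$ be the $k$-qubit operator $|r\rangle\mapsto(-1)^{\chi\cdot r}|r\rangle$. Define
$$U_\chi(x)=Z^\chi\otimes\bigotimes_{e=(s,s')}H(\ell^e_{10})^{\chi\cdot s}\,H(\ell^e_{01})^{\chi\cdot s'}$$
on a space whose dimension we call $N$. The two matrices in each factor are commuting involutions, so $\chi\mapsto U_\chi(x)$ is a unitary representation of $G$. Hence $\Pi_x=\mathbb E_\chi U_\chi(x)$ is a projector. Since $Z^\chi$ is traceless for $\chi\ne0$, we have $\operatorname{ntr}\Pi_x=2^{-k}$.

Encode $x$ as $\Pi_x/\mathrm{Tr}\,\Pi_x$ and depolarize:
$$\rho_x=(1-p)\frac{2^k\Pi_x}N+p\frac IN,\qquad1-p=\frac{\kappa-1}{\kappa-1+2^k}.$$
The eigenvalues of every $\rho_x$ are $p/N$ and $\kappa p/N$, so the mechanism is $\kappa$-private.

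As the decoder for a query index, take $Z^\chi$ tensored with $H$ of each listed representative, and with $I$ in the unseen coordinates. Because $H$ is odd, $Y_\chi(x)$ is the same product formed with the literals that $\chi$ sees. The first tensor factor gives
$$2^k\operatorname{ntr}[\Pi_xY_\chi(x)]=\operatorname{ntr}[U_\chi(x)Y_\chi(x)]=\prod_{e:\,e(\chi)=11}\operatorname{ntr}\big[H(\ell^e_{10})H(\ell^e_{01})H(\ell^e_{11})\big].$$
By independence, the mean of this product is at least $\theta^{4^k}\ge1-\eta$. Also, $\operatorname{ntr}Y_\chi(x)$ is 1 for $\chi=0$ and 0 otherwise. The score is therefore at least $(1-p)(1-\eta)$, which proves part 1.

### E. Three Lemmas for the Non-Halting Case

The first lemma turns privacy into a moment bound. It is the familiar comparison of sandwiched Rényi divergence with max-relative entropy [15].

**Lemma 5.** *Let $\rho\le\kappa'\sigma$ be states with $\sigma$ invertible, let $Y$ be Hermitian, and let $q\ge2$ be even. Then*
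$$|\mathrm{Tr}[\rho Y]|^q\le\kappa'\,\mathrm{Tr}\big[(\sigma^{1/q}Y)^q\big].$$

*Proof.* Put $F=\sigma^{-1/(2q)}\rho\,\sigma^{-1/(2q)}\le\kappa'\sigma^{1-1/q}$. Operator monotonicity gives $F^{1/(q-1)}\le\kappa'^{1/(q-1)}\sigma^{1/q}$. Since $\mathrm{Tr}[F\sigma^{1/q}]=1$, we obtain $\|F\|_{q/(q-1)}\le\kappa'^{1/q}$. Apply Hölder's inequality to $F$ and $\sigma^{1/(2q)}Y\sigma^{1/(2q)}$. □

Lemma 4 concerns the normalized trace, whereas the outputs of a mechanism may have very uneven spectra. The second lemma reduces to blocks of bounded condition number, with an error independent of the dimension.

**Lemma 6.** *Let $\sigma$ be an invertible state and $T>0$. For $r$ uniform in $[0,T)$, let $\mathcal P_r$ be the pinching onto the spectral subspaces of $\ln\sigma$ for the intervals $[r+iT,r+(i+1)T)$, $i\in\mathbb Z$. Every state $\rho\le\kappa'\sigma$ satisfies*
$$\|\mathbb E_r\mathcal P_r(\rho)-\rho\|_1\le5\sqrt{\kappa'/T}.$$

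*Proof.* Two numbers at distance $\omega$ lie in the same interval with probability $(1-\omega/T)_+$. This function is the Fourier transform of the Fejér density $w(\zeta)=(1-\cos T\zeta)/(\pi T\zeta^2)$. Therefore
$$\mathbb E_r\mathcal P_r(\rho)=\int_{\mathbb R}w(\zeta)\phi(\zeta)\,d\zeta,\qquad\phi(\zeta)=\sigma^{\mathrm i\zeta}\rho\,\sigma^{-\mathrm i\zeta}.$$

Write $\rho=\sigma^{1/2}\Lambda\sigma^{1/2}$ with $\|\Lambda\|\le\kappa'$. Hölder's inequality gives $\|\phi(\zeta)\|_1\le\kappa'$ on the strip $|\mathrm{Im}\,\zeta|\le1/2$. Cauchy's estimate then gives $\|\phi'(\zeta)\|_1\le2\kappa'$ for real $\zeta$. Hence, for real $\zeta$,
$$\|\phi(\zeta)-\rho\|_1\le\min\{2,\,2\kappa'|\zeta|\}.$$

The density $w$ has mass at most $4/(\pi Ta)$ outside $[-a,a]$. The error is thus at most $2\kappa'a+8/(\pi Ta)$. Take $a=(\kappa'T)^{-1/2}$. □

Matrices in a product cannot be reordered. To apply Lemma 4 to a long product, we need a position at which the factors to the left, and also those to the right, form a suitable group. The third lemma shows that such a position almost always exists.

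**Lemma 7.** *Call $(\chi_1,\dots,\chi_{2h})\in G^{2h}$ split if some $\chi_i$ lies neither in the span of the earlier entries nor in the span of the later entries. A uniformly random tuple fails to be split with probability at most $4\cdot2^{h^2-kh}$.*

*Proof.* Let the tuple have rank $r$. Exactly $r$ entries lie outside the span of the earlier ones, and exactly $r$ lie outside the span of the later ones. If $r>h$, some position has both properties.

If $r\le h$, the linear relations among the entries contain an $h$-dimensional subspace of $\mathbb F_2^{2h}$. A fixed such subspace consists of relations with probability $2^{-kh}$. The number of such subspaces is
$$\prod_{i=0}^{h-1}\frac{2^{2h}-2^i}{2^h-2^i}\le2^{h^2}\prod_{i\ge1}(1-2^{-i})^{-1}\le4\cdot2^{h^2}.\qquad\square$$

### F. The Non-Halting Case

Take any $\kappa'$-private states $\rho_x$ and any decoders. Let $\sigma$ be one of these states, so that $\rho_x\le\kappa'\sigma$ for all $x$.

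Pinching is self-adjoint and preserves Hermitian contractions. By Lemma 6, there is an $r$ for which replacing every $Y_j$ by $\mathcal P_r(Y_j)$ lowers the score by at most $5\sqrt{\kappa'/T}=\eta/2$. Make this replacement. Now $\sigma$ and all decoders are block diagonal, and each block $\sigma_\alpha$, of dimension $n_\alpha$, satisfies
$$n_\alpha\|\sigma_\alpha\|\le e^T\,\mathrm{Tr}\,\sigma_\alpha.\tag{4}$$

By (3), Jensen's inequality and Lemma 5, the new score satisfies
$$(\text{score})^q\le\kappa'\,\mathbb E_{\chi_1,\dots,\chi_q}\Omega(\chi_1,\dots,\chi_q),\tag{5}$$
where
$$\Omega(\chi_1,\dots,\chi_q)=\mathbb E_x\mathrm{Tr}\big[\sigma^{1/q}Y_{\chi_1}(x)\cdots\sigma^{1/q}Y_{\chi_q}(x)\big].$$
Hölder's inequality gives $|\Omega|\le1$ for every tuple. We claim that
$$|\Omega|\le e^T\xi\quad\text{for every split tuple.}\tag{6}$$

Let $i$ be a splitting position. There are $s,s'\in G$ with
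$$\chi_i\cdot s=\chi_i\cdot s'=1,\qquad\chi_l\cdot s'=0\ \ (l<i),\qquad\chi_l\cdot s=0\ \ (l>i).$$
Put $e=(s,s')$ and fix every coordinate of $x$ other than $e$. In coordinate $e$:

- the entry $\chi_i$ sees $\ell^e_{11}$;
- each earlier entry sees $\ell^e_{10}$ or nothing;
- each later entry sees $\ell^e_{01}$ or nothing.

Restrict to a block $\alpha$ and let $V=(\sigma_\alpha/\|\sigma_\alpha\|)^{1/q}$. Define
$$B=VY_{\chi_1}(x)\cdots VY_{\chi_{i-1}}(x)\,V,\qquad A=Y_{\chi_i}(x),\qquad C=VY_{\chi_{i+1}}(x)\cdots VY_{\chi_q}(x).$$
These are contraction-valued functions of $\ell^e_{10}$, $\ell^e_{11}$ and $\ell^e_{01}$ respectively, and $A$ is Hermitian and odd. The block contributes $n_\alpha\|\sigma_\alpha\|\,\mathbb E\operatorname{ntr}[BAC]$. By Lemma 4 and (4), this is at most $e^T\xi\,\mathrm{Tr}\,\sigma_\alpha$ in absolute value. Summing over blocks and averaging over the other coordinates proves (6).

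Now (5), (6) and Lemma 7 give
$$(\text{score})^q\le\kappa'\big(4\cdot2^{h^2-kh}+e^T\xi\big).$$
Taking $q$th roots and using the choice of $\xi$, the new score is at most
$$(4\kappa')^{1/(2h)}2^{(h-k)/2}+\eta/2.$$
Adding the $\eta/2$ lost in pinching proves part 2 and completes the proof of Theorem 2. □

## VI. Discussions and Conclusion

A given mechanism can be evaluated numerically, which is the task taken up in [1, Section V]. Choosing the best one is undecidable once $\kappa$ is large. For linear queries on classical records, the factorization norm already gives the best computable approximation ratio, up to a factor $\kappa^{o(1)}$. The difficulty lies in the encoding, since the good mechanisms of Theorem 2 use only the depolarizing noise of [1].

### A. Related Work

Guan [2] and Nuradha, Bhalerao and Leditzky [3] determined optimal locally private mechanisms for preserving the whole state. The latter paper also gives mechanisms for estimating observables, including observables chosen after the release. Yoshida [16] studied optimal quantum mechanisms for classical data in the high-privacy regime. These works solve particular design problems, and Theorem 3 limits what any general solution can achieve. We know of no earlier uncomputability result for this design problem.

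For classical outputs, Kairouz, Oh and Viswanath [4] reduced a wide class of design problems to linear programs. Edmonds, Nikolov and Ullman [9] characterized the sample complexity of non-interactive locally private linear queries at high privacy by factorization norms. Theorem 1 follows their approach, using Tsirelson's anticommuting matrices [7] and the factorization argument of Linial and Shraibman [8].

The source of undecidability is [11], and Lemmas 3 and 4 assemble techniques from [11]–[14]. Parity queries, and direct sums in which each coordinate eliminates a different correlation, come from the classical PCPs of Samorodnitsky and Trevisan [17] and Chan [18]. Chan's analysis relies on an invariance principle for scalar functions. Our split tuples are an order-preserving version of the Cauchy–Schwarz complexity-one condition of Green and Tao [19]. Together with Lemmas 5 and 6, they allow three-variable parity constraints to give the optimal exponent against quantum outputs of unbounded dimension.

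### B. Topics for Future Research

Our bounds differ by a factor $2^{O(\sqrt{\log\kappa})}$. The example of Section III-B suggests that the exact threshold is of order $\sqrt{\kappa/\ln\kappa}$, but we have not proved this. Theorem 3 also leaves open whether $v_\kappa$ is computable for $\kappa$ close to 1.

The impossibility results extend at once to workloads of arbitrary observables, since these include the diagonal ones. Theorem 1 does not, because its mechanism measures the record. It is open whether a computable approximation ratio depending only on $\kappa$ exists for noncommuting observables.
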